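# When Rare Groups Do Not Need Better Prompts: Minimax Worst-Group Binary Classification with an Imperfect Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against spurious correlations is to prompt a foundation model for the spurious attribute and run group DRO on the predicted groups. Let $\eta$ be the annotator's worst-group error and $\pi$ the frequency of the rarest group. The standard guarantee for this approach is an excess worst-group error of order $\eta/\pi$. We show that the dependence on $\pi$ is real for group DRO, but that a different algorithm can remove it.

We consider binary labels, an attribute determined by the input, and a class of VC dimension $d$ containing the level sets of the label posterior. The annotator's mistakes may depend arbitrarily on the input. Let $\kappa$ be the frequency of the rarest attribute value, each value being measured in the class where it is more common. Let $\delta\le1$ measure how much the optimal ROC curve varies across attribute values. Given bounds on $\eta,\pi,\delta$, $n$ examples per class, and the annotator at test time, our algorithm has excess worst-group error
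$$\widetilde O\Big(\frac{\eta}{\kappa}+\min\Big\{\delta,\frac\eta\pi\Big\}+\sqrt{\frac{d}{n\pi}}\Big).$$
A lower bound with four attribute values matches every term up to a logarithm. In the standard model with independent core and spurious features and a binary attribute, $\delta=0$ and $\kappa\ge1/2$. The annotator then costs $O(\eta)$, however rare the minority groups are.

## 1. Introduction

Classifiers that exploit a spurious attribute fail on the groups where the attribute and the label disagree. Group DRO (Sagawa et al., 2020) addresses this, but it needs the attribute of each training example. Setlur et al. (2024) observed that foundation models recognize such attributes well, even when their label predictions are not robust. Their method, Prompting for Robustness (PfR), runs group DRO on zero-shot annotations and comes close to the oracle in experiments.

How accurate must the annotator be? Theorem 5.1 of Setlur et al. suggests that its error simply adds to the oracle's. Sohoni et al. (2022) analyze the same two-stage scheme and obtain $\widetilde O(\eta/\pi+1/\sqrt{n\pi})$ instead. The two answers differ in the regime of interest. On Waterbirds, Setlur et al. report $\eta\approx0.09$, while a minority group is $5\%$ of its class. When $\eta>\pi$, most of a predicted minority group can consist of misannotated majority examples. If $\eta/\pi$ were the true price, stronger spurious correlations would require proportionally better foundation models, whatever the amount of downstream data.

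We determine the price for binary labels and attributes that are functions of the input. The main idea is to use the fact that the attribute is *spurious*. In the standard model, the attribute changes the base rate of the label and leaves the difficulty of predicting it unchanged. The same ROC curve therefore occurs once for each attribute value. An imperfect annotator leaves one axis of each copy with an unknown scale. We prove that requiring the copies to agree determines the oracle's error to within $O(\eta/\kappa)$, even when it does not determine the scales.

Our contributions are the following.

1. In the Gaussian model of Setlur et al., PfR with the 0–1 loss and unlimited data can have worst-group error tending to $1$ while $\eta\to0$ (Proposition 3.1).
2. We give an algorithm with the guarantee in the abstract (Theorem 4.1). It uses no true group labels and no model of the annotator's mistakes. At the population level it needs no hypothesis class either.
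3. We prove a matching lower bound (Theorem 4.3). We also show that the guarantee fails with three labels, with an attribute not determined by the input, or with an annotator that is accurate only on average (Proposition 4.4).

## 2. Problem setup

Let $P_y$ be the law of the input $x\in\mathcal X$ given the label $y\in\{0,1\}$. The attribute is an unknown function $c:\mathcal X\to[K]$, and the annotator is a known function $\hat c:\mathcal X\to[K]$. A randomized annotator is covered by appending its independent seed to $x$. We call $\{c=j\}$ a *stratum* and $\{\hat c=j\}$ a *predicted stratum*. Group $(y,j)$ has frequency $p_{yj}=P_y(c=j)$ and law $P_{yj}=P_y(\cdot\mid c=j)$. The learner receives $n$ independent inputs from each $P_y$ and never observes $c$.

A classifier $f:\mathcal X\to[0,1]$ predicts $1$ with probability $f(x)$. Define
$$\mathrm{err}_{yj}(f)=\mathbb E_{P_{yj}}|f-y|,\qquad \mathrm{err}^{\rm wg}(f)=\max_{y,j}\mathrm{err}_{yj}(f),\qquad \mathrm{OPT}=\min_f\mathrm{err}^{\rm wg}(f).$$
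The minimum is over all measurable classifiers, so OPT is at most the error of oracle group DRO over any class. The *excess error* of $f$ is $\mathrm{err}^{\rm wg}(f)-\mathrm{OPT}$.

For costs $u,v>0$, the *cost curve* of stratum $j$ is
$$\rho_j(u,v)=\min_f\{u\,\mathrm{err}_{0j}(f)+v\,\mathrm{err}_{1j}(f)\}=\int\min(u\,dP_{0j},\,v\,dP_{1j}).$$
It is the dual description of the stratum's optimal ROC curve, and $0\le\rho_j\le u\wedge v$.

**Assumptions.** The parameters satisfy $0<\pi\le\kappa$ and $\eta,\delta\in[0,1]$.

- **(A1) Frequencies.** $p_{yj}\ge\pi$ and $\max(p_{0j},p_{1j})\ge\kappa$ for all $y,j$.
- **(A2) Annotator.** $P_{yj}(\hat c\ne j)\le\eta$ for all $y,j$.
- **(A3) Variation across strata.** $|\rho_j(u,v)-\rho_k(u,v)|\le\delta\,(u\wedge v)$ for all $j,k,u,v$.
- **(A4) Hypothesis class.** A known class $\mathcal F$ of binary classifiers, of VC dimension at most $d$, contains $\mathbb 1\{\ell>t\}$ and $\mathbb 1\{\ell\ge t\}$ for all $t\in[0,1]$, where $\ell=dP_1/d(P_0+P_1)$. We assume the usual measurability conditions on $\mathcal F$.

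If a binary attribute agrees with the label with probability $1-\pi$ in each class, we can take $\kappa=1-\pi$. Strengthening a spurious correlation thus makes $\pi$ small and keeps $\kappa$ large.

Assumption (A3) always holds with $\delta=1$. It holds with a smaller $\delta$ if the optimal ROC curves of the strata are within $\delta$ both vertically and horizontally.

It holds with $\delta=0$ in the *standard model*. There, $x$ is any invertible function of a core feature $x_{\rm r}$ and a spurious feature $x_{\rm c}$ that determines $c$, and the pair has law $Q_y\otimes N_j$ on group $(y,j)$. Then $\rho_j=\int\min(u\,dQ_0,v\,dQ_1)$ for every $j$. The laws $Q_y$ and $N_j$ are arbitrary.

Throughout, $C$ is a universal constant whose value may change from line to line.

## 3. Robustness of group DRO on predicted groups

### 3.1. Setup

Consider the Gaussian model of Setlur et al. (2024), with labels recoded to $\{0,1\}$:
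$$P_y(c=y)=1-\pi\ge\tfrac12,\qquad x=(x_{\rm r},c,x_{\rm n})\in\mathbb R^D,\qquad x_{\rm r}\sim\mathcal N(2y-1,\sigma^2).\tag{1}$$
The three components are independent given $y$, and $x_{\rm n}$ is Gaussian noise. Here $\delta=0$ and $\mathrm{OPT}=\Phi(-1/\sigma)$. With unlimited data and the 0–1 loss, PfR minimizes $\max_{y,j}\mathbb E_{P_y}[\,|f-y|\mid\hat c=j]$.

### 3.2. Observations

**An accurate annotator does not make PfR robust.**

**Proposition 3.1.** *In model (1), fix $\sigma$, let $\pi=\eta^2$, and let the annotator flip $c$ independently with probability $\eta<1/2$. Let $f$ minimize the PfR objective over any class containing the classifier $x\mapsto c$. Then*
$$\mathrm{err}^{\rm wg}(f)\ge\Phi\big(\Phi^{-1}(1-2\eta)-2/\sigma\big)\longrightarrow1\qquad\text{as }\eta\to0.$$

The proof is in Appendix C. It follows that the additive guarantee stated for PfR cannot hold with a constant independent of the group frequencies.

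**The difficulty lies in the denominators.** A group's error rate is an error mass divided by a group size. Suppose label $0$ dominates stratum $j$, and misannotated examples from other strata enter $\{\hat c=j\}$. Predicting $1$ on all of these intruders adds no false negatives and at most $\eta$ false-positive mass. The achievable error masses therefore change little.

In contrast, the apparent size of group $(1,j)$ can grow from $\pi$ to about $\pi+\eta$. We cannot fix this by discarding easy examples, since the true minority group may contain many of them.

## 4. Theoretical analysis of learning from an imperfect annotator

### 4.1. Key insights and main result

For a failure probability $\tau\in(0,1)$, set
$$\gamma=\frac{4\big(d\log(2n+1)+\log(16K/\tau)\big)}{n},\qquad \varepsilon=\sqrt{\gamma/\pi}.$$

**Theorem 4.1** (upper bound). *Assume (A1)–(A4), and let*
$$\Gamma=\frac\eta\kappa+\min\Big\{\delta,\frac\eta\pi\Big\}+\varepsilon.$$
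*With probability at least $1-\tau$, Algorithm 1 returns a classifier $\hat f$ and a number $\hat t$ such that*
$$\mathrm{err}^{\rm wg}(\hat f)\le\mathrm{OPT}+C\Gamma,\qquad \mathrm{OPT}\le\hat t\le\mathrm{OPT}+C\Gamma.$$
*If $P_0$ and $P_1$ are known, the same holds with $\varepsilon=0$ and without (A4).*

The proof is in Appendix A. In model (1) the log-odds of the label are affine in $x$, so halfspaces satisfy (A4). We obtain the following.

**Corollary 4.2.** *In model (1), for every $\sigma>0$, $n\ge2$, and annotator satisfying (A2), with probability at least $1-\tau$,*
$$\mathrm{err}^{\rm wg}(\hat f)\le\Phi(-1/\sigma)+C\eta+C\sqrt{\frac{D\log n+\log(1/\tau)}{n\pi}}.$$

**Intuition.** Take two strata with opposite dominant labels, $\delta=0$, and unlimited data. Guess the two minority sizes, normalize each predicted stratum by the guess, and accept if the resulting cost curves agree. A guess that is too small makes the task look harder than it is, which would lead us to tolerate too much majority error.

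Suppose an accepted guess is too small by a factor $b>1$ in both strata. Let $g(z)$ be its cost curve at $(z,1/z)$. In one stratum the guess inflates $u$ by $b$, and in the other it inflates $v$ by $b$. The true curves agree and the guessed curves agree, so $g(z)\approx g(bz)$. But every cost curve satisfies $g(z)\le1/z$. Iterating forces $g(1)$ to be small.

With $h=1-1/b$, the error in one step has order $\eta/z+\eta^2z/h$. Both terms sum geometrically, which gives $h\,g(1)=O(\eta)$. The product $h\,g(1)$ also bounds how much the guess overstates OPT. So a badly wrong guess can be accepted only when it does little harm.

### 4.2. Optimality

**Theorem 4.3** (lower bound). *Let $K=4$, $0<\pi\le\kappa\le1/16$, $\eta,\delta\in[0,1]$, $d\ge4$, and $n\ge1$. There are a space $\mathcal X$, a class $\mathcal F$, and an annotator such that every learner, on some instance satisfying (A1)–(A4), has expected excess error at least*
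$$\frac1C\min\Big\{1,\ \frac\eta\kappa+\min\Big\{\delta,\frac\eta\pi\Big\}+\sqrt{\frac d{n\pi}}\Big\}.$$

The last term is needed even when $\hat c=c$, so an oracle pays it too. The annotator's cost ranges from $\eta/\kappa$ for a purely spurious attribute to $\eta/\pi$ for arbitrary groups.

The next result concerns three restrictions in our setup.

**Proposition 4.4.** *Let $\pi\le1/16$. In each setting below there is a family of instances with statistically equivalent strata ($\delta=0$), group frequencies at least $\pi$, and each attribute value having frequency at least $1/4$ in some class. On some member of the family, any learner has the stated excess error, even with unlimited data.*

1. *If $c$ need not be a function of $x$: at least $1/6-2\pi$, with $\eta=\pi$.*
2. *If (A2) is replaced by $P_y(\hat c\ne c)\le2\pi$ for both $y$: at least $1/2-2\pi$.*
3. *If there are three labels: at least $C^{-1}\min\{1,\eta/\pi\}$.*

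Both results are proved in Appendix B.

## 5. Curve Matching for Robustness

Define the error mass on a predicted group by
$$Z_{yj}(f)=\mathbb E_{P_y}\big[|f-y|\,\mathbb 1\{\hat c=j\}\big],$$
and let $\hat Z_{yj}(f)$ be its empirical version. Let $\hat o_{yj}$ be the fraction of the class-$y$ sample annotated $j$. The set $J_y=\{j:\hat o_{yj}\ge\hat o_{1-y,j}\}$ collects the predicted strata dominated by label $y$. Both sets are nonempty, and their union is $[K]$.

A *candidate* $q$ is a pair of probability vectors $(q_{0j})_j$, $(q_{1j})_j$ with all entries at least $\pi$. Its empirical cost curves and confidence bounds are
$$\hat F^q_j(u,v)=\min_{f\in\mathcal F}\Big\{\frac{u\hat Z_{0j}(f)}{q_{0j}}+\frac{v\hat Z_{1j}(f)}{q_{1j}}\Big\},\qquad r^q_j(u,v)=\sqrt{\gamma\Big(\frac u{q_{0j}}+\frac v{q_{1j}}\Big)},$$
$$L^q_j=\Big(\sqrt{\hat F^q_j}-r^q_j\Big)_+^2,\qquad U^q_j=\Big(\sqrt{\hat F^q_j}+r^q_j\Big)^2.$$
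To allow for intruders, define
$$S^q_j(u,v)=\sum_{i=1}^K\min\Big\{\frac{uq_{0i}}{q_{0j}},\frac{vq_{1i}}{q_{1j}}\Big\}\ \le\ \min\Big\{\frac u{q_{0j}},\frac v{q_{1j}}\Big\}.\tag{2}$$
The candidate is *accepted* if, for all $y,j,k$ and all $u,v>0$,
$$|q_{yj}-\hat o_{yj}|\le2\eta+4\varepsilon q_{yj},\tag{3}$$
$$L^q_j(u,v)\le\min\{u,v,U^q_k(u,v)\}+\delta(u\wedge v)+\eta S^q_j(u,v).\tag{4}$$

> **Algorithm 1: Curve Matching for Robustness**
>
> **Input:** labeled sample, annotator $\hat c$, class $\mathcal F$, and parameters $\eta,\pi,\delta,\tau$.
>
> **Stage I: Estimate the oracle's error.** Let $\mathcal Q$ be the set of accepted candidates. If $\varepsilon>1$ or $\mathcal Q$ is empty, return $\hat t=1$ and $\hat f\equiv1/2$. Otherwise set
> $$\hat t=\min\Big\{1,\ \eta+\sup_{q\in\mathcal Q,\ j\in[K],\ 0<w<1}U^q_j(w,1-w)\Big\}.$$
>
> **Stage II: Allow that error on each dominant label.** For each $j$, choose $y$ with $j\in J_y$ and put $\bar q_j=\sup_{q\in\mathcal Q}q_{yj}$. Let $f_j$ minimize $\hat Z_{1-y,j}(f)$ over $f\in\mathrm{conv}(\mathcal F)$, subject to
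> $$\sqrt{\hat Z_{yj}(f)}\le\sqrt{\hat t\,\bar q_j+\eta}+\sqrt\gamma.$$
>
> **Output:** $\hat t$ and $\hat f(x)=f_{\hat c(x)}(x)$.

Stage II is a Neyman–Pearson problem. It minimizes the minority error *mass*, so it does not need the size of the minority group. The algorithm does not need $\kappa$. When $P_0,P_1$ are known, we use population quantities, all measurable classifiers, and $\gamma=0$.

## 6. Related Work

**Robustness with predicted groups.** Groups can be inferred from a model's errors (Liu et al., 2021), from a few group labels (Sohoni et al., 2022), or from prompts (Setlur et al., 2024). The closest guarantee is Theorem 1 of Sohoni et al., which uses the same per-group error condition and pays $\eta/\pi$. It covers multiple classes and a best-in-class benchmark, with bounded Lipschitz losses. Our setting is narrower, and within it we find the optimal rate. Stromberg et al. (2024) showed that reweighting and downsampling deteriorate under group-label noise. Proposition 3.1 is a similar observation for PfR.

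**Fairness with noisy attributes.** Lamy et al. (2019) use a mutual contamination model, and Awasthi et al. (2020) use conditional independence of the annotation errors. Wang et al. (2020) bound fairness violations by the total variation distance between true and predicted groups. In our setting this distance can approach one when $\eta\gg\pi$.

Under malicious corruption, Konstantinov and Lampert (2022) prove lower bounds that worsen with group imbalance. Blum et al. (2023) show that randomization avoids this for some fairness criteria, but not for minimax error. Their adversary can also alter inputs and labels. To our knowledge, Theorem 4.1 is the first guarantee of near-oracle worst-group error under arbitrary input-dependent annotation mistakes whose rate far exceeds the minority frequency.

**Cost curves and post-processing.** Cost curves are classical in the comparison of experiments (Blackwell, 1953) and in classifier evaluation (Drummond & Holte, 2006). Attribute-specific thresholds appear in Hardt et al. (2016) and, for worst-group error, in Menon et al. (2021). Both use true attributes. Stage II follows the Neyman–Pearson learning approach of Scott and Nowak (2005). The new ingredients are the test (4) and its analysis in Lemma A.3.

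## 7. Conclusion and Limitations

For binary labels and a purely spurious attribute determined by the input, the required annotator accuracy depends on the rarest attribute value and not on the rarest group. Group DRO on predicted groups does not achieve this, while matching cost curves across strata does.

Our results are statistical. We have not optimized constants, run experiments, or shown that Algorithm 1 runs in polynomial time. It needs valid bounds on $\eta,\pi,\delta$, returns a randomized classifier, and calls the annotator at test time. The finite-sample guarantee requires (A4), and we do not know the optimal rate for a misspecified class.

## A. Worst-group guarantees for Algorithm 1

We first compare true and predicted strata. We then show that the true frequencies are accepted, and that no accepted candidate overstates OPT by much.

### A.1. Cost curves of predicted strata

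For measurable $E\subseteq\mathcal X$, let $R_E(u,v)=\int_E\min(u\,dP_0,v\,dP_1)$. This is additive over disjoint sets and at most $\min\{uP_0(E),vP_1(E)\}$. We have $\rho_j(u,v)=R_{\{c=j\}}(u/p_{0j},v/p_{1j})$, and we define
$$F^q_j(u,v)=R_{\{\hat c=j\}}(u/q_{0j},v/q_{1j}).$$
These functions are nondecreasing and homogeneous of degree one. In particular, multiplying one argument by $\lambda$ multiplies the value by at most $\max(1,\lambda)$.

The achievable pairs $(\mathrm{err}_{0j},\mathrm{err}_{1j})$ form a compact convex set, and disjoint strata can be optimized separately. Hence OPT is attained, and the minimax theorem gives
$$\mathrm{OPT}=\max_j\sup_{0<w<1}\rho_j(w,1-w).\tag{5}$$

**Lemma A.1.** *For all $j$ and $u,v>0$,*
$$\rho_j-\eta(u\wedge v)\le F^p_j\le\rho_j+\eta\big(S^p_j-u\wedge v\big).$$

*Proof.* Evaluate $R$ at $(u/p_{0j},v/p_{1j})$. The set $\{c=j,\hat c\ne j\}$ has $P_y$-mass at most $\eta p_{yj}$, so removing it loses at most $\eta(u\wedge v)$. For $i\ne j$, the set $\{c=i,\hat c=j\}$ has $P_y$-mass at most $\eta p_{yi}$. Adding it gains at most $\eta$ times the $i$th summand of $S^p_j$. The $j$th summand is $u\wedge v$. □

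### A.2. Accepted candidates

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension at most $d$, put
$$B=2\sqrt{\big(d\log(2n+1)+\log(4/\tau')\big)/n}.$$
Each of the bounds $P-P_n\le B\sqrt P$ and $P_n-P\le B\sqrt{P_n}$ holds uniformly over the class with probability at least $1-\tau'$.

Taking $\tau'=\tau/(4K)$, with probability at least $1-\tau$ we have
$$\Big|\sqrt{\hat Z_{yj}(f)}-\sqrt{Z_{yj}(f)}\Big|\le\sqrt\gamma\qquad\text{for all }y,j\text{ and }f\in\mathcal F.\tag{6}$$
Since $(\sqrt s-\sqrt t)^2$ is jointly convex, (6) extends to $\mathrm{conv}(\mathcal F)$. We work on this event. In the population version it holds with $\gamma=0$. We also assume $\varepsilon\le1$, since otherwise Theorem 4.1 is immediate.

By (A4), $F^q_j$ is the population version of the minimum defining $\hat F^q_j$. The triangle inequality in $\mathbb R^2$ and (6) give $|(\hat F^q_j)^{1/2}-(F^q_j)^{1/2}|\le r^q_j$. Thus, simultaneously for all candidates and costs,
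$$L^q_j\le F^q_j\le U^q_j,\qquad \min\{M,U^q_j\}\le\min\{M,L^q_j\}+4r^q_j\sqrt M\quad(M>0).\tag{7}$$
For the last inequality, the square roots of the two minima differ by at most $2r^q_j$ and sum to at most $2\sqrt M$.

**Lemma A.2.** *The true frequency array $p$ is accepted, and $\hat t\ge\mathrm{OPT}$.*

*Proof.* Let $o=P_y(\hat c=j)$. By (A2), $|o-p_{yj}|\le\eta$. Applying (6) to a constant classifier gives
$$|\hat o_{yj}-o|\le2\sqrt{\gamma o}+\gamma\le2\sqrt{\gamma p_{yj}}+\eta+2\gamma\le\eta+4\varepsilon p_{yj}.$$
This proves (3).

The bound $\rho_j\le u\wedge v$, (A3), and the lower bound in Lemma A.1 give
$$\rho_j\le\min\{u,v,U^p_k\}+(\delta+\eta)(u\wedge v).$$
Combining this with $L^p_j\le F^p_j$ and the upper bound in Lemma A.1 proves (4). Finally, $\rho_j(w,1-w)\le U^p_j(w,1-w)+\eta$, so (5) gives $\hat t\ge\mathrm{OPT}$. □

Put $\xi=\eta/\kappa+\varepsilon$ and $\zeta=\xi+\delta$. The remaining claims of Theorem 4.1 are trivial if $\xi>1/100$, so assume $\xi\le1/100$.

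Applying (3) to both $p$ and $q\in\mathcal Q$ gives
$$|p_{yj}-q_{yj}|\le4\eta+8\varepsilon\max(p_{yj},q_{yj}).\tag{8}$$
If $j\in J_y$, then (A1) and (3) for $p$ give $\hat o_{yj}\ge(1-4\varepsilon)\kappa-2\eta$. Hence $q_{yj}\ge\kappa(1-4\xi)/(1+4\xi)$ for every $q\in\mathcal Q$, including $p$. Together with (8), this yields
$$p_{yj},\,q_{yj}\ge\frac\kappa2,\qquad \max\Big\{\frac{p_{yj}}{q_{yj}},\frac{q_{yj}}{p_{yj}}\Big\}\le\frac1{1-8\xi}\le1+9\xi\qquad(j\in J_y).\tag{9}$$

### A.3. Rigidity of matching cost curves

**Lemma A.3.** *For every $q\in\mathcal Q$ there is $k\in[K]$ such that*
$$\min\{1,F^q_k(w,1-w)\}\le\mathrm{OPT}+C\zeta\qquad\text{for all }0<w<1.$$

*Proof.* Choose $j\in J_0$ maximizing $q_{1j}/q_{0j}$, and $k\in J_1$ maximizing $q_{0k}/q_{1k}$. Let
$$a=p_{1j}/q_{1j},\qquad b=p_{0k}/q_{0k}.$$
Exchanging the labels exchanges $(j,a)$ with $(k,b)$, so we may assume $a\ge b$.

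**Step 1: Reduction to one product.** By (9), Lemma A.1, and (2),
$$F^q_k(u,v)=F^p_k\Big(bu,\frac{p_{1k}}{q_{1k}}v\Big)\le(1+9\xi)\Big(\rho_k(bu,v)+\frac{2\eta v}\kappa\Big)\le\rho_k(bu,v)+C\xi v.\tag{10}$$
If $b\le1$, the lemma follows from (5). Otherwise define
$$h=1-1/b,\qquad m=\min\{1,F^q_k(1,1)\}.$$
Let $s=\min\{1,F^q_k(w,1-w)\}$. Monotonicity gives $s\le m$, and (10) gives $s\le b\,\mathrm{OPT}+C\xi$. Therefore
$$s=s/b+hs\le\mathrm{OPT}+C\xi+hm.$$
It remains to prove $hm\le C\zeta$. We may assume $m>0$ and $h\ge16\xi$. By (8),
$$hp_{0k}=p_{0k}-q_{0k}\le4\eta+hp_{0k}/2.$$
It follows that
$$p_{0k}\le8\eta/h\le\kappa/2,\qquad b\le\kappa/(2\pi).\tag{11}$$

**Step 2: From stratum $k$ to stratum $j$, using the true curves.** Let $\lambda=p_{0j}/q_{0j}$. By (A3), (9), and Lemma A.1,
$$\rho_k(bu,v)\le\rho_j(bu,v)+\delta v\le\rho_j(\lambda bu,v)+(\delta+9\xi)v\le F^p_j(\lambda bu,v)+C\zeta v.$$
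Moreover, $F^p_j(\lambda bu,v)=F^q_j(bu,v/a)\le F^q_j(bu,v/b)$. With (10), this gives
$$F^q_k(z,1/z)\le F^q_j\big(bz,1/(bz)\big)+C\zeta/z\qquad(z\ge1).\tag{12}$$

**Step 3: Back to stratum $k$, using the test.** By the choice of $j$ and $k$,
$$\frac{q_{1i}}{q_{1j}}\le\frac{q_{0i}}{q_{0j}}\quad(i\in J_0),\qquad q_{0i}\le\frac{q_{0k}}{q_{1k}}\,q_{1i}\quad(i\in J_1).$$
Bound the summands in (2) by their second entry for $i\in J_0$ and by their first entry for the remaining $i$. Using (9),
$$S^q_j(u,v)\le\frac v{q_{0j}}+\frac{u\,q_{0k}}{q_{0j}q_{1k}}\le\frac{2v}\kappa+\frac{4uq_{0k}}{\kappa^2}.$$

For the rest of this step, evaluate $F,L,U,S,r$ at $(bz,1/(bz))$, where $z\ge1$. Since $bq_{0k}=p_{0k}$, (9) and (11) give
$$\eta S^q_j\le\frac{2\xi}z+\frac{32\xi^2z}h,\qquad (r^q_j)^2\le2\varepsilon^2z,\qquad (r^q_k)^2\le2\varepsilon^2bz.$$
Define $g(z)=\min\{m,\,1/z,\,F^q_k(z,1/z)\}$, so that $g(1)=m$. Applying (12), (7), (4), and (7) in turn,
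$$\begin{aligned}
g(z)&\le\min\{m,F^q_j\}+C\zeta/z\\
&\le\min\{m,L^q_j\}+C\zeta/z+C\varepsilon\sqrt{mz}\\
&\le\min\{m,1/(bz),U^q_k\}+C\zeta/z+32\xi^2z/h+C\varepsilon\sqrt{mz}\\
&\le g(bz)+C\zeta/z+32\xi^2z/h+C\varepsilon\big(\sqrt{mz}+\sqrt{\min\{mbz,1\}}\big).
\end{aligned}\tag{13}$$

**Step 4: Iteration.** Let $N\ge1$ be the least integer with $b^N\ge2/m$. Then $g(b^N)\le m/2$ and $b^{N-1}<2/m$. Since $1-b^{-1/2}\ge h/2$, sums over $0\le i<N$ satisfy
$$\sum_i b^{-i}\le\frac1h,\qquad \sum_i b^i\le\frac2{mh},\qquad \sum_i\sqrt{mb^i}\le\frac3h,\qquad \sum_i\sqrt{\min\{mb^{i+1},1\}}\le1+\frac3h.$$
Sum (13) over $z=1,b,\dots,b^{N-1}$ and multiply by $h$. As $\varepsilon\le\zeta$ and $h\le1$, we obtain
$$\frac{hm}2\le C\zeta+\frac{64\xi^2}{hm}.$$
Either $hm\le\xi$, or the last term is at most $64\xi$. In both cases $hm\le C\zeta$. □

### A.4. Proof of Theorem 4.1

**The estimate $\hat t$.** Fix $q\in\mathcal Q$ and evaluate all curves at $(w,1-w)$. Every radius $r^q_i$ is then at most $\varepsilon$. By (2) and (9), every $S^q_i$ is at most $2/\kappa$.

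For the index $k$ of Lemma A.3, (7) gives $\min\{1,U^q_k\}\le\mathrm{OPT}+C\zeta$. The test (4) then gives $L^q_i\le\mathrm{OPT}+C\zeta$ for every $i$. A second use of (7) gives the same bound for $\min\{1,U^q_i\}$. Thus
$$\hat t\le\mathrm{OPT}+C(\xi+\delta).$$

We also have $\hat t\le\mathrm{OPT}+C(\eta/\pi+\varepsilon)$. This is trivial if $\eta/\pi>1/100$. Otherwise, (8) bounds every ratio $p_{yi}/q_{yi}$ by $1+C(\eta/\pi+\varepsilon)$. Lemma A.1 then gives
$$F^q_i\le\big(1+C(\eta/\pi+\varepsilon)\big)\big(\mathrm{OPT}+2\eta/\kappa\big),$$
and the claim follows from (7) and $\pi\le\kappa$. Taking the better of the two bounds and using Lemma A.2, we get $\mathrm{OPT}\le\hat t\le\mathrm{OPT}+C\Gamma$.

**The classifier $\hat f$.** Fix $j$. By symmetry, suppose Stage II chose $y=0$ for it. Let $f'$ equal an optimal worst-group classifier on $\{c=j\}$ and equal $1$ elsewhere. Then
$$Z_{0j}(f')\le p_{0j}\mathrm{OPT}+\eta,\qquad Z_{1j}(f')\le p_{1j}\mathrm{OPT}.$$

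Apply the Neyman–Pearson lemma to $P_0,P_1$ restricted to $\{\hat c=j\}$. It gives a mixture $f^\circ$ of $\mathbb 1\{\ell>t\}$ and $\mathbb 1\{\ell\ge t\}$, for some $t$, whose two error masses are no larger than those of $f'$. By (A4), $f^\circ\in\mathrm{conv}(\mathcal F)$. It is feasible in Stage II, because of (6), $\hat t\ge\mathrm{OPT}$, and $\bar q_j\ge p_{0j}$.

Feasibility and optimality of $f_j$, together with (6), now give
$$\sqrt{Z_{0j}(f_j)}\le\sqrt{\hat t\,\bar q_j+\eta}+2\sqrt\gamma,\qquad \sqrt{Z_{1j}(f_j)}\le\sqrt{p_{1j}\mathrm{OPT}}+2\sqrt\gamma.$$
By (9) and $\gamma/p_{yj}\le\varepsilon^2$,
$$Z_{0j}(f_j)/p_{0j}\le\hat t+C\xi,\qquad Z_{1j}(f_j)/p_{1j}\le\mathrm{OPT}+C\varepsilon.$$
At most an $\eta$ fraction of group $(y,j)$ lies outside $\{\hat c=j\}$. Hence
$$\mathrm{err}_{yj}(\hat f)\le Z_{yj}(f_j)/p_{yj}+\eta\le\mathrm{OPT}+C\Gamma.\qquad\square$$

## B. Lower bounds

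### B.1. Proof of Theorem 4.3

It suffices to prove the bound for each of the three terms separately, and then to use the construction for the largest term.

The first two constructions each give two instances with the same $P_0,P_1,\hat c$ and different $c$. No learner can distinguish them. In both, $\mathcal F$ consists of the upper level sets of $\ell$. These sets are nested, so $\mathcal F$ has VC dimension one.

**The term $\eta/\kappa$.** Let $\Delta=\min\{1/2,\eta/(13\kappa)\}$, $\theta=4\kappa\le1/4$, and $W=e-e^{-1}$. For a sign $\omega\in\{+,-\}$, let $I_\omega=[-1+\omega\Delta,\,1+\omega\Delta]$. Its *core* is $[-1+\Delta,1-\Delta]$, and the remainder is its *tip*.

The input space has six disjoint sheets $(\omega,t)$, with $t\in\{0,1,2\}$, each a copy of $I_\omega$. On sheet $(\omega,t)$, give $P_y$ the density
$$\frac{w_t\,e^{(2y-1)s}}{2W\cosh\Delta},\qquad s\in I_\omega,\qquad (w_0,w_1,w_2)=(1-2\theta,\theta,\theta).$$
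There is a rare and a common attribute value for each sign, assigned as follows.

| | Rare value $\omega$ | Common value $\omega$ |
|---|---|---|
| Instance 1 | sheet $(\omega,1)$ | sheets $(\omega,0)$ and $(\omega,2)$ |
| Instance 2 | core of $(\omega,1)$, tip of $(-\omega,2)$ | sheet $(\omega,0)$, core of $(\omega,2)$, tip of $(\omega,1)$ |
| Annotator | sheet $(\omega,1)$, tip of $(-\omega,2)$ | sheet $(\omega,0)$, core of $(\omega,2)$ |

The likelihood ratio depends only on $s$. In every stratum of either instance, the two class-conditional laws of $s$ have densities $e^{\mp s}/W$ on $[-1,1]$ after a common translation. Thus (A3) holds with $\delta=0$, and $\mathrm{OPT}=(1-e^{-1})/W$.

Every group has frequency at least $\theta/(1+e^{2\Delta})\ge\kappa$. The annotator is correct on the rare strata. On a common stratum it misses one tip, whose conditional probability is at most
$$\frac\theta{1-\theta}\cdot\frac{2\Delta e}W\le13\kappa\Delta\le\eta.$$

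Let $f(s)$ be any classifier's value on the core of sheet $(+,1)$. For the rare value $+$, add its class-$0$ error in Instance 1 to its class-$1$ error in Instance 2. The sum is at least
$$\frac{e^\Delta}W\int_{-1+\Delta}^{1-\Delta}\big(fe^{-s}+(1-f)e^s\big)\,ds\ \ge\ \frac{2(e^\Delta-e^{-1})}W\ \ge\ 2\,\mathrm{OPT}+\frac{2\Delta}W.$$
One of the instances therefore has expected excess error at least $\Delta/W$.

**Reduction to two attribute values.** For the other terms we use attribute values $\{0,1\}$, with $\pi\le1/4$ and dominant frequencies at least $1/2$. To obtain $K=4$, use $2\pi$ in place of $\pi$ and append the same independent fair bit to $x$, $c$, and $\hat c$. This halves the frequencies and preserves the cost curves, OPT, and the annotator's error. The class $\mathcal F$ can ignore the bit. The lower bound transfers because a learner can simulate the bit, and averaging a classifier over it does not increase worst-group error.

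**The term $\min\{\delta,\eta/\pi\}$.** Let $\Delta=\min\{\delta,\eta/(2\pi)\}$. Take four points $m_0,m_1,z_0,z_1$ with
$$P_y(m_y)=1-\pi-\pi\Delta,\qquad P_y(m_{1-y})=\pi,\qquad P_y(z_y)=\pi\Delta.$$
Set $\hat c(m_y)=y$ and $\hat c(z_y)=1-y$. In Instance 1, $c=\hat c$. In Instance 2, $c(m_y)=c(z_y)=y$. The annotator's error is at most $\pi\Delta/(1-\pi)\le\eta$. Every cost curve lies between $(1-\Delta)(u\wedge v)$ and $u\wedge v$, so (A3) holds.

In Instance 1, predict $y$ on $z_y$, and predict $1-y$ on $m_y$ with probability $1/(2+\Delta)$. This shows $\mathrm{OPT}\le1/(2+\Delta)\le1/2-\Delta/6$. In Instance 2, $\mathrm{OPT}\le1/2$.

Any $f$ has $\mathrm{err}_{00}=f(m_0)$ in Instance 1 and $\mathrm{err}_{10}=1-f(m_0)$ in Instance 2. Its two excess errors therefore sum to at least $\Delta/6$.

**The term $\sqrt{d/(n\pi)}$.** This is a standard hypercube argument. Let $M=\lfloor d/4\rfloor$, let $\mathcal X=\{0,1\}\times[M]\times\{\pm1\}$, and let $\mathcal F$ contain all binary classifiers. Both $c$ and $\hat c$ are the first coordinate, with $P_y(c=y)=1-\pi$. Put
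$$\Delta=\min\Big\{\frac12,\ \frac15\sqrt{\frac M{n\pi}}\Big\}.$$

On both class-$0$ groups, the remaining coordinates $(i,s)$ are uniform. On group $(1,0)$ they have probabilities $(1+\Delta\omega_is)/(2M)$, for an unknown $\omega\in\{\pm1\}^M$. On group $(1,1)$ use the same formula with every $\omega_i$ replaced by $1$. The two cost curves coincide.

Predict $1$ with probability $2/(2+\Delta)$ on the points favored by class $1$ within each stratum, and predict $0$ elsewhere. This shows $\mathrm{OPT}\le1/(2+\Delta)\le1/2-\Delta/6$. For any $f$,
$$\mathrm{err}^{\rm wg}(f)\ge\frac{\mathrm{err}_{00}(f)+\mathrm{err}_{10}(f)}2=\frac12-\frac\Delta{4M}\sum_{i=1}^M\omega_i\big(f(0,i,1)-f(0,i,-1)\big).$$

Flipping one $\omega_i$ changes the law of the sample by a KL divergence of
$$\frac{n\pi\Delta}M\log\frac{1+\Delta}{1-\Delta}\le\frac{3n\pi\Delta^2}M\le\frac3{25}.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\omega$, each summand therefore has expectation at most $1/4$ under any learner. The expected excess error is at least $\Delta/6-\Delta/16\ge\Delta/10$. □

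### B.2. Proof of Proposition 4.4

**Part 1.** Use the five points $(0,\pm)$, $(0,*)$, $(1,\pm)$. Let $\hat c$ be the first coordinate and $P_y(c=y)=1-\pi$. For an unknown sign $\omega$, define the groups as follows.

- Group $(0,j)$ is uniform on $(j,\pm)$.
- Group $(1,0)$ puts mass $1-\pi$ on $(0,\omega)$ and $\pi$ on $(0,*)$.
- Group $(1,1)$ puts mass $1-\pi$ on $(1,+)$ and $\pi$ on $(0,-\omega)$.

Both cost curves equal $\min\{u/2,(1-\pi)v\}$, and $\eta=\pi$. Since $P_1(0,\pm)=\pi(1-\pi)$, the observed laws do not depend on $\omega$.

The classifier equal to $2/3$ on $(0,\omega)$ and $(1,+)$, to $1$ on $(0,*)$, and to $0$ elsewhere shows $\mathrm{OPT}\le1/3+\pi$. For any fixed $f$, the average of $(\mathrm{err}_{00}+\mathrm{err}_{10})/2$ over $\omega$ is at least $(1-\pi)/2$. Subtracting gives the claim.

**Part 2.** Let $x=(b_1,b_2)$, where the bits are independent given $y$ and each equals $y$ with probability $1-\pi$. Let $\hat c=b_1$, and let $c$ be either $b_1$ or $b_2$. In both instances $\delta=0$, $P_y(\hat c\ne c)\le2\pi$, and $\mathrm{OPT}\le\pi$.

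The point $(0,1)$ carries mass $1-\pi$ of group $(1,0)$ in the first instance, and of group $(0,1)$ in the second. Any classifier's two worst-group errors therefore sum to at least $1-\pi$.

**Part 3.** Use the first construction of Appendix B.1 with $\pi$ in place of $\kappa$. Add a third class, uniform on four new points, with one correctly annotated point for each attribute value. Every attribute value now has frequency $1/4$ in this class. The strata remain equivalent, and OPT is unchanged. Taking $f$ to be the probability of not predicting $0$, the same calculation gives excess error at least $W^{-1}\min\{1/2,\eta/(13\pi)\}$. □

## C. Proof of Proposition 3.1

The classifier $x\mapsto c$ has error at most $\pi$ on each predicted group with $\hat c=y$. On each predicted group with $\hat c\ne y$, its error is
$$\frac{\pi(1-\eta)}{\pi(1-\eta)+(1-\pi)\eta}\le\frac\pi\eta=\eta.$$
A minimizer $f$ therefore has error at most $\eta$ on every predicted group, and hence on each class. Since $p_{00}\ge1/2$, we get $\mathrm{err}_{00}(f)\le2\eta$.

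Within the stratum $c=0$, the classifier $f$ is a randomized test of $\mathcal N(-1,\sigma^2)$ against $\mathcal N(1,\sigma^2)$ with level at most $2\eta$. The Neyman–Pearson lemma gives
$$\mathrm{err}_{10}(f)\ge\Phi\big(\Phi^{-1}(1-2\eta)-2/\sigma\big).\qquad\square$$
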